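# Secure Aggregation without a Dealer: The Single-Decoder Capacity Region of Every Network of Input-Holding Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** In secure aggregation with heterogeneous constraints, $K$ honest-but-curious users compute the sum of their inputs while prescribed sets of inputs stay hidden from prescribed coalitions. The known optimal rates for arbitrary security and collusion sets rely on a trusted dealer. We remove the dealer. Users generate their own keys and interact for any number of rounds over an arbitrary network of error-free point-to-point or multicast channels. We assume that every node holds a long, independent, uniform input over a finite field, and that one user decodes the sum.

For every list of security constraints, we show that the capacity region is an explicit polyhedron. Moreover, one linear protocol asymptotically minimizes the leakage of every linear combination of the inputs, to every coalition and every set of tapped channels, simultaneously.

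We also study the key rate on the fully connected network. Under full security against any monotone collusion family, it lies between $(K-2)b^*/2-1$ and $(K-1)b^*$, where $b^*$ is the value of a covering linear program. For full security against a threshold number of colluders, we find the exact region of individual key rates. If any $s$ inputs are to be hidden from any $t$ users, the key rate vanishes when $2t+s<K$ and is positive when $2t+s>K$.

## I. Introduction

Federated learning trains a model from updates that users compute on private data. Secure aggregation [1] protects these updates by revealing only their sum. In decentralized learning there is no server, so the users must carry out the aggregation over whatever links connect them.

The information-theoretic theory of this task usually assumes a trusted dealer who distributes correlated keys. Protecting all $K$ inputs then takes $K-1$ key symbols per input symbol, both with a server [2] and in a broadcast network [3]. Li, Zhao and Sun [4] allowed arbitrary security and collusion sets. Li, Zhang and Caire [5] solved the corresponding decentralized problem, in which each user broadcasts once and the optimal key rate involves a linear program. They proposed general network topologies as a further direction.

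Without a dealer, keys and data share the same links, and interaction must be allowed. For threshold collusion, Chor and Kushilevitz [6] determined the number of messages. The number of random bits was studied in [7]–[9]; for one-bit inputs and $t$ colluders it is $\Omega(t^2)$ [9]. Entropy bounds for three parties appear in [10], and a two-phase model with a server is solved in [11]. The closest work is that of Sun [12], who recently settled the capacity of interactive secure summation with one destination, for every $K$ and every collusion threshold. For sums over wiretapped acyclic networks, upper and lower bounds are given in [13].

We consider an arbitrary network of users together with an arbitrary list of constraints. The difficulty is that a link has two jobs. It carries partial sums toward the decoder, and it carries secrets between honest users. Different coalitions require secrets on different links, so a fixed division of capacity between the two jobs is wasteful. We show that no division is needed, because everything sent in one period can serve as a key in the next.

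Our contributions are as follows.

- We determine the capacity region for one decoder, for every network in which each node holds an input, and for every list of constraints (Theorem 1). The converse covers all nonlinear interactive protocols. With bidirectional links and full security, the condition is that the network left after deleting any coalition contains a fractional spanning tree.
- For independent uniform inputs, we show that different constraints never compete. Given the channel rates, one protocol is asymptotically optimal against all adversaries at once (Theorem 2).
- On the fully connected network under full security, we show that the linear program of [4], [5] governs the dealer-free key rate, up to a factor that tends to two as $K$ and the rate grow (Theorem 3). We obtain sharper results for thresholds (Theorem 4).

Several ingredients have precedents. Spanning trees determine the secret key capacity of pairwise independent sources when public discussion is free [14]. Generic zero-sum precoding of group keys is used in [2]. Keys carried from one block to the next appear in wiretap coding with feedback [15], and inputs mask one another in weakly secure network coding [16]. We claim no novelty for the communication cost of full threshold security, which is the setting of [12].

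## II. Problem Statement and Definitions

There are $K\ge3$ users. User $k\in[K]$ holds an input $W_k$, uniform on $\mathbb F_q^L$, and a locally generated finite key $Z_k$. All $2K$ variables are independent. Entropies are in $q$-ary units. We write $W_\Sigma=\sum_kW_k$, and $W$ for the $K\times L$ matrix with rows $W_k$. A set used as a subscript denotes a collection of variables.

The network is a finite set $\mathcal E$ of error-free channels. Channel $e$ has one sender and a nonempty set of other users as receivers. Together they form its member set $\mathcal U_e$. A private link has two members, and a broadcast channel has $K$.

A *protocol* is a fixed finite schedule of transmissions. Each transmission is an arbitrary function of the sender's input, its key, and everything it has received so far. Let $X_e$ be everything sent on channel $e$. User $K$ is the decoder:

$$\text{[Correctness]}\qquad H\big(W_\Sigma\mid W_K,Z_K,\{X_e\}_{e:\,K\in\mathcal U_e}\big)=0.\tag{1}$$

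An *adversary* consists of a coalition $\mathcal T\subseteq[K]$ and a set of tapped channels. Either may be empty. Its set $\mathcal H$ of *hidden channels* consists of the untapped channels with no member in $\mathcal T$. As in [5], it is also given the sum, so it observes

$$O=\big(W_\Sigma,\,W_{\mathcal T},\,Z_{\mathcal T},\,X_{\mathcal E\setminus\mathcal H}\big).$$

There are $M$ security constraints. Constraint $m$ names a set $\mathcal S_m$ of users and an adversary with coalition $\mathcal T_m$ and hidden channels $\mathcal H_m$:

$$\text{[Security]}\qquad I\big(W_{\mathcal S_m};X_{\mathcal E\setminus\mathcal H_m}\mid W_\Sigma,W_{\mathcal T_m},Z_{\mathcal T_m}\big)=0.\tag{2}$$

The list is arbitrary. In [5], every security set is paired with every collusion set and every observing user.

We may assume that $\mathcal S_m\cap\mathcal T_m=\emptyset$. We may also assume that $\mathcal S_m\cup\mathcal T_m\ne[K]$, since otherwise the sum makes one member of $\mathcal S_m$ redundant. Then (2) is equivalent to $H(W_{\mathcal S_m}\mid O)=|\mathcal S_m|L$.

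*Full security* against $\mathcal T$ means that all inputs outside $\mathcal T$ are protected, with no channel tapped. The law of the coalition's observation given the inputs then depends only on $W_{\mathcal T}$ and $W_\Sigma$, so the guarantee holds for every input distribution. Weaker constraints rely on uniform inputs, as in [4], [5].

A vector $C=(C_e)_{e\in\mathcal E}$ is achievable if, for some $L$, a correct and secure protocol sends at most $C_eL$ symbols on each channel $e$. The capacity region $\mathcal R^*$ is the closure of the set of achievable vectors. We write $C(\mathcal F)=\sum_{e\in\mathcal F}C_e$.

The key rates are $R_{Z_k}=H(Z_k)/L$ and $R_{Z_\Sigma}=\sum_kR_{Z_k}$. Key rate regions are also taken to be closed, and $R^*_{Z_\Sigma}$ is the infimum of $R_{Z_\Sigma}$ with no limit on communication.

The decoder may afterwards forward $W_\Sigma$ to the other users. This needs no key and does not affect (2). It is not charged to $C$.

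### A. Auxiliary Definitions

**Definition 1 (Split channels).** For $\mathcal A\subseteq[K]$, let $\partial\mathcal A$ be the set of channels with a member in $\mathcal A$ and a member outside it. Let $\partial^+\mathcal A$ consist of those whose sender is in $\mathcal A$.

**Definition 2 (Zero-sum space).** A set $\mathcal F\subseteq\mathcal E$ divides $[K]$ into connected components, where two users are joined if they are members of a common channel of $\mathcal F$. Let $\Lambda(\mathcal F)\subseteq\mathbb F_q^K$ be the space of vectors that sum to zero on every component.

Thus $\Lambda(\{e\})$ consists of the zero-sum vectors supported on $\mathcal U_e$, and $\Lambda(\mathcal F)=\sum_{e\in\mathcal F}\Lambda(\{e\})$.

**Definition 3 (Equivocation bound).** For $\mathcal H\subseteq\mathcal E$ and a matrix $G$ over $\mathbb F_q$ with $K$ columns, let

$$\Delta_C(\mathcal H,G)=\min_{\mathcal F\subseteq\mathcal H}\big[\,C(\mathcal H\setminus\mathcal F)+\dim G\Lambda(\mathcal F)\,\big].\tag{3}$$

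Intuitively, we reveal the hidden channels outside $\mathcal F$ and pay their capacity. The second term bounds the remaining uncertainty about $GW$.

**Example 1.** Let $K=3$, with private channels $1\to2$, $2\to1$, $1\to3$ and $2\to3$. Each of $W_1$ and $W_2$, taken separately, must be hidden from user 3 and from an eavesdropper who taps any one channel.

## III. Result

**Theorem 1.** For every network and every list of constraints in the model of Section II, $\mathcal R^*$ is the set of nonnegative vectors $C$ such that

$$C(\partial^+\mathcal A)\ge1\qquad\text{for all nonempty }\mathcal A\subseteq[K-1],\tag{4}$$

and, for all $m\in[M]$ and all disjoint nonempty sets $\mathcal P_1,\dots,\mathcal P_r\subseteq\mathcal S_m$,

$$C\big(\mathcal H_m\cap(\partial\mathcal P_1\cup\dots\cup\partial\mathcal P_r)\big)\ge r.\tag{5}$$

Linear protocols approach every point of this region, over every finite field.

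Condition (4) is the usual cut-set bound for computing a sum. Condition (5) ignores the directions of the channels. The same capacity counts in full toward both conditions.

Both conditions can be checked by submodular minimization, using Lemma 3 below for (5). A rational linear cost can therefore be minimized over $\mathcal R^*$ in time polynomial in the size of the instance, with the constraints listed explicitly [17].

Theorem 1 follows from a stronger statement that does not refer to any list of constraints.

**Theorem 2.** Consider any network in the model of Section II.

1. If a correct protocol has rates at most $C$, then (4) holds, and $H(GW\mid O)\le L\,\Delta_C(\mathcal H,G)$ for every adversary and every $G$.
2. Let $C\ge0$ be rational and satisfy (4), and let $P\ge1$ be an integer. There is one correct linear protocol with rates $(1+1/P)C$ such that $H(GW\mid O)\ge L\,\Delta_C(\mathcal H,G)$ for every adversary and every $G$. Its key rates are

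$$R_{Z_k}=(1+1/P)\,C(\partial^+\{k\})-\mathbf 1\{k\ne K\}.\tag{6}$$

As $P\to\infty$, the total key rate of this protocol tends to $C(\mathcal E)-(K-1)$.

The region takes a simple form for bidirectional private links. Let $c_{jk}$ be the rate of link $\{j,k\}$, which may be divided freely between its two directions. A weighted graph *contains a fractional spanning tree* if its weights dominate a convex combination of spanning trees. A *collusion family* $\mathbb T$ is a nonempty family of sets of size at most $K-2$ that is monotone, meaning closed under taking subsets.

**Corollary 1.** Link rates $c$ are in the capacity region for full security against $\mathbb T$ if and only if, for every $\mathcal T\in\mathbb T$, the weighted graph left after deleting $\mathcal T$ contains a fractional spanning tree. They can then be approached with total key rate $\sum_{j<k}c_{jk}-(K-1)$.

**Example 2.** Take the Petersen graph, with full security against each single user and rate $2/3$ on each link. Delete one vertex and partition the rest into $r+1$ parts. At least three edges leave each part, and three edges in total end at the deleted vertex. So at least $3r/2$ edges join different parts, and (5) holds. The same count applies when no vertex is deleted.

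The total communication rate is $10$ and the key rate is $1$. These equal the costs of passing a masked sum around a ring, although the graph has no Hamiltonian cycle.

We next turn to optimal key rates on the *fully connected network*, which has a private channel for every ordered pair of users. These key rates do not change if all users must decode the sum. Define

$$b^*=\min\Big\{\sum_{k\in[K]}b_k-1\ :\ b\ge0,\ \ \sum_{k\notin\mathcal T}b_k\ge1\ \text{ for all }\mathcal T\in\mathbb T\Big\}.\tag{7}$$

This is the covering form of the linear program in [4], [5], here taken over all $K$ users.

**Theorem 3.** On the fully connected network, under full security against any collusion family $\mathbb T$,

$$\frac{K-2}{2}\,b^*-1\ \le\ R^*_{Z_\Sigma}\ \le\ (K-1)\,b^*.\tag{8}$$

Also $R^*_{Z_\Sigma}\ge(K-2)b^*/4$, so $R^*_{Z_\Sigma}=\Theta(Kb^*)$. Threshold families attain the upper bound in (8). For every even $K$, some family with $b^*=1$ has $R^*_{Z_\Sigma}\le(K-2)/2$.

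**Theorem 4.** Consider the fully connected network. Let $1\le t\le K-2$ and $h=K-t$.

1. Under full security against all coalitions of at most $t$ users, the region of individual key rates consists of the nonnegative vectors with
$$\sum_{k\in\mathcal A}R_{Z_k}\ge\frac{(|\mathcal A|-1)(|\mathcal A|-h)}{h}\qquad\text{whenever }|\mathcal A|>h.\tag{9}$$
In particular, $R^*_{Z_\Sigma}=t(K-1)/(K-t)$.
2. Suppose instead that any $s$ inputs must be jointly hidden from any $t$ other users, where $1\le s\le h-1$. Put
$$\mu=\min\{K,\,2h-s-1\},\qquad \rho=\frac{K(K-1)}{\mu}-(K-1).$$
The minimum of $C(\mathcal E)$ over $\mathcal R^*$ is $K(K-1)/\mu$, and $\rho-1\le R^*_{Z_\Sigma}\le\rho$. Hence $R^*_{Z_\Sigma}=0$ if $2t+s<K$, and $R^*_{Z_\Sigma}>0$ if $2t+s>K$.

For $t=K-2$, the total in part 1 recovers the value $(K-1)(K-2)/2$ of [8]. In the broadcast model of [5], with the observing user counted among the $t$ colluders, the constraints of part 2 require key rate $s+t$ from a dealer. With private links and $2t+s<K$, they require no dealer and only $o(L)$ key symbols.

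## IV. Converse Proof of Theorems 1 and 2

### A. Converse Proof of Example 1

We show in Lemma 2 that the three channels at user 1 determine $W_1$. If one of them is tapped, the other two must carry all the uncertainty about $W_1$. So any two of $C_{1\to2}$, $C_{2\to1}$ and $C_{1\to3}$ sum to at least one. The same holds at user 2, and correctness gives $C_{1\to3}+C_{2\to3}\ge1$.

Thus any two of the four rates sum to at least one. The total is at least $2$, with equality only when all rates are $1/2$.

### B. Key Lemmas

Write $\Omega_k=(W_k,Z_k)$. The first two lemmas are standard cut arguments; compare [6], [10].

**Lemma 1.** At any point of a protocol, $\Omega_{\mathcal A}$ and $\Omega_{\mathcal A^c}$ are conditionally independent given the transmissions made so far on $\partial\mathcal A$.

*Proof:* Fix values for these transmissions. Everything that the users in $\mathcal A$ send and receive is then a function of $\Omega_{\mathcal A}$, and likewise for $\mathcal A^c$. The event that these values occur is therefore the intersection of an event about $\Omega_{\mathcal A}$ and an event about $\Omega_{\mathcal A^c}$. Conditioning on it preserves independence. ∎

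**Lemma 2.** In a correct protocol, $\sum_{k\in\mathcal A}W_k$ is a function of $X_{\partial\mathcal A}$ if $K\notin\mathcal A$. For every $\mathcal A$, it is a function of $(X_{\partial\mathcal A},W_\Sigma)$.

*Proof:* Let $K\notin\mathcal A$. By Lemma 1,

$$H\Big(\sum_{k\in\mathcal A}W_k\,\Big|\,X_{\partial\mathcal A}\Big)=H\Big(\sum_{k\in\mathcal A}W_k\,\Big|\,X_{\partial\mathcal A},\Omega_{\mathcal A^c}\Big).\tag{10}$$

The conditioning on the right determines the decoder's view, hence $W_\Sigma$, and it includes $W_{\mathcal A^c}$. So the right side is zero. If $K\in\mathcal A$, apply this to $\mathcal A^c$ and subtract from $W_\Sigma$. ∎

The next lemma connects (3) with (5).

**Lemma 3.** Let $G$ select the coordinates in $\mathcal S_m$. Then $\Delta_C(\mathcal H_m,G)\ge|\mathcal S_m|$ if and only if (5) holds for constraint $m$.

*Proof:* Let $r(\mathcal F)$ be the number of components of $\mathcal F$ contained in $\mathcal S_m$. Project the zero-sum vectors of one component onto its coordinates in $\mathcal S_m$. The image has codimension one if the component lies in $\mathcal S_m$, and is the whole space otherwise. Hence $\dim G\Lambda(\mathcal F)=|\mathcal S_m|-r(\mathcal F)$. The inequality in the lemma therefore says that

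$$C(\mathcal H_m\setminus\mathcal F)\ge r(\mathcal F)\qquad\text{for all }\mathcal F\subseteq\mathcal H_m.\tag{11}$$

To derive (11) from (5), take the $\mathcal P_i$ to be the components of $\mathcal F$ inside $\mathcal S_m$. They split no channel of $\mathcal F$.

Conversely, given $\mathcal P_1,\dots,\mathcal P_r$, put $\mathcal F=\mathcal H_m\setminus\bigcup_i\partial\mathcal P_i$. Each $\mathcal P_i$ is a union of components of $\mathcal F$. So $r(\mathcal F)\ge r$, and (11) gives (5). ∎

### C. General Converse

Let $\mathcal A\subseteq[K-1]$ be nonempty. The decoder's view is a function of $\Omega_{\mathcal A^c}$ and $X_{\partial^+\mathcal A}$. Therefore

$$L=H(W_\Sigma\mid\Omega_{\mathcal A^c})\le H(X_{\partial^+\mathcal A})\le L\,C(\partial^+\mathcal A),$$

which is (4).

Next fix an adversary, a matrix $G$ and a set $\mathcal F\subseteq\mathcal H$. Every component $\mathcal P$ of $\mathcal F$ has $\partial\mathcal P\subseteq\mathcal E\setminus\mathcal F$. By Lemma 2, the pair $(W_\Sigma,X_{\mathcal E\setminus\mathcal F})$ determines the input sum of every component. Each column of $W$ then lies in a known coset of $\Lambda(\mathcal F)$, so

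$$\begin{aligned}H(GW\mid O)&\le H(X_{\mathcal H\setminus\mathcal F})+H(GW\mid W_\Sigma,X_{\mathcal E\setminus\mathcal F})\\&\le L\,C(\mathcal H\setminus\mathcal F)+L\dim G\Lambda(\mathcal F).\end{aligned}$$

Minimizing over $\mathcal F$ proves part 1 of Theorem 2. Lemma 3 then gives the converse of Theorem 1.

## V. Achievability Proof of Theorems 1 and 2

### A. Achievable Scheme of Example 1

Let $L=2P$, and write $W_k=(u_{k,p},v_{k,p})_{p\in[P]}$. First, user 1 sends a uniform key symbol $x_0$ to user 2, and user 2 sends a uniform key symbol $y_0$ to user 1. In period $p=1,\dots,P$, they send

$$\begin{aligned}1\to2:\quad&x_p=u_{1,p}+y_{p-1},&\qquad 2\to3:\quad&x_p-y_{p-1}+u_{2,p},\\2\to1:\quad&y_p=v_{2,p}+x_{p-1},&\qquad 1\to3:\quad&y_p-x_{p-1}+v_{1,p}.\end{aligned}$$

The channels into user 3 carry exactly $W_1+W_2$. This gives correctness, and it reveals nothing about either input separately.

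A tap on $1\to2$ sees $x_0,\dots,x_P$. Given $(W_2,W_\Sigma)$, these symbols are uniform because of $x_0$ and the fresh symbols $u_{1,p}$. Given $(W_1,W_\Sigma)$, they are uniform because of $x_0$, $y_0$ and the fresh symbols $v_{2,p-1}$. The channel $2\to1$ is symmetric.

All four rates tend to $1/2$, and the key rate is $1/P$.

### B. General Scheme

Let $C$ be rational and satisfy (4). Choose $N$ so that every $NC_e$ is an integer, and give channel $e$ that many *slots*. Write $e(\sigma)$ for the channel of slot $\sigma$.

We use Edmonds' theorem [18]: if at least $N$ arcs of a digraph leave every nonempty vertex set avoiding the root, then the digraph has $N$ arc-disjoint spanning trees directed toward the root. Its extension to multicast channels is known [19], and we include the short argument.

**Lemma 4.** There are $N$ spanning trees directed toward user $K$ whose arcs occupy distinct slots. Each arc goes from the sender of its slot to one of the receivers.

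*Proof:* Let $f(\mathcal A)$ count the slots in $\partial^+\mathcal A$. A slot with sender $k$ and member set $\mathcal U$ contributes $\mathbf 1\{k\in\mathcal A\}-\mathbf 1\{\mathcal U\subseteq\mathcal A\}$, which is submodular in $\mathcal A$. We have $f\ge N$ on nonempty subsets of $[K-1]$. Call such a subset tight if $f=N$ on it.

Fix a slot, and suppose it contributes to two tight sets. Both contain its sender, so their union and intersection both have $f\ge N$. Submodularity must then hold with equality for every slot. Hence the union is tight, and the fixed slot contributes to it.

It follows that some receiver of the slot lies outside all tight sets to which the slot contributes. Replace the slot by an arc to that receiver. This preserves $f\ge N$. Repeat for all slots and apply Edmonds' theorem. ∎

Call the slots used by these trees *data slots* and the others *key slots*. Every slot is still heard by all members of its channel.

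Let $\mathbb K=\mathbb F_{q^\ell}$, with $\ell$ chosen later, and let $L=\ell NP$. Regard the inputs as $P$ matrices $W^{(1)},\dots,W^{(P)}\in\mathbb K^{K\times N}$. Assign to each slot $\sigma$ a public matrix $B_\sigma\in\mathbb K^{K\times N}$ whose columns sum to zero and are supported on $\mathcal U_{e(\sigma)}$.

The protocol has periods $0,\dots,P$. In period $p$, slot $\sigma$ carries one symbol $x_\sigma^{(p)}\in\mathbb K$. In period $0$, every slot carries a fresh uniform key symbol generated by its sender. Each period $p\ge1$ has three steps.

1. Every key slot carries a fresh uniform key symbol.
2. User $k$ computes row $k$ of the mask
$$Q^{(p)}=\sum_\sigma x_\sigma^{(p-1)}B_\sigma.$$
This row involves only channels of which $k$ is a member.
3. Column $j$ of $W^{(p)}+Q^{(p)}$ is summed along tree $j$. Each user other than $K$ adds its own entry to the symbols from its children and sends the result to its parent.

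The decoder adds its own entry to the symbols from its children. Since the columns of $Q^{(p)}$ sum to zero, it obtains the input sum $W_\Sigma^{(p)}$. Counting symbols gives the rates $(1+1/P)C$ and the key rates (6).

### C. Proof of Security

Let $\mathbf e_k$ denote a standard basis vector. If $\sigma$ is the arc $k\to k'$ of tree $j$, put $A_\sigma=(\mathbf e_k-\mathbf e_{k'})\mathbf e_j^{\mathsf T}$. For a key slot, put $A_\sigma=0$. Step 3 and the decoding rule say that

$$W^{(p)}=\sum_\sigma x_\sigma^{(p)}A_\sigma-\sum_\sigma x_\sigma^{(p-1)}B_\sigma+\mathbf e_KW_\Sigma^{(p)},\qquad p\in[P].\tag{12}$$

**Lemma 5.** For any choice of the $B_\sigma$, the transmitted symbols are i.i.d. uniform and independent of $W_\Sigma$. The observation $O$ is a function of $W_\Sigma$ and the symbols outside $\mathcal H$.

*Proof:* The transmitted symbols are a function of the keys and $W_1,\dots,W_{K-1}$. This map is injective, because the keys are transmitted and (12) recovers these inputs. Both sides have the same number of symbols, so the map is a bijection. It does not involve $W_K$, which makes $W_\Sigma$ independent of the symbols.

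A colluder's keys are sent on its own channels. By (12), its input is determined by its own channels and $W_\Sigma$. ∎

Multiply (12) by $G$. Let $\Gamma$ be the resulting matrix of coefficients of the hidden symbols in $(GW^{(1)},\dots,GW^{(P)})$. Lemma 5 gives

$$H(GW\mid O)=\ell\cdot\operatorname{rank}\Gamma.\tag{13}$$

We bound this rank by the defect form of Rado's theorem [20], [21]. It states that, for subspaces $U_1,\dots,U_n$, the largest rank of a choice of vectors $v_i\in U_i$ is

$$\min_{J\subseteq[n]}\Big(n-|J|+\dim\sum_{i\in J}U_i\Big).$$

**Lemma 6.** Treat the free entries of the $B_\sigma$ as indeterminates. For every $\mathcal H$ and $G$, some minor of $\Gamma$ of order $PN\Delta_C(\mathcal H,G)$ is a nonzero polynomial over $\mathbb F_q$.

*Proof:* Write $\Delta=\Delta_C(\mathcal H,G)$, and note that $N\Delta$ is an integer. For a hidden slot $\sigma$, let $U_\sigma$ be the space of matrices with $N$ columns, each in $G\Lambda(\{e(\sigma)\})$.

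Take any set $J$ of hidden slots, and let $\mathcal F$ be the set of their channels. At least $N\,C(\mathcal H\setminus\mathcal F)$ hidden slots lie outside $J$, and

$$\dim\sum_{\sigma\in J}U_\sigma=N\dim G\Lambda(\mathcal F).$$

By Rado's theorem, there are admissible matrices $B_\sigma^0$ over $\mathbb F_q$ such that the matrices $GB_\sigma^0$, for hidden $\sigma$, span a space of dimension at least $N\Delta$.

Substitute $B_\sigma=\lambda B_\sigma^0$, with $\lambda$ an indeterminate. Then $\Gamma=\Gamma_0-\lambda\Gamma_1$. In $\Gamma_1$, the hidden symbols of period $p-1$ affect only $GW^{(p)}$, with coefficients $GB_\sigma^0$. So $\Gamma_1$ has $P$ diagonal blocks, each of rank at least $N\Delta$.

Choose a nonzero minor of $\Gamma_1$ of order $PN\Delta$. Up to sign, it is the coefficient of $\lambda^{PN\Delta}$ in the corresponding minor of $\Gamma$. That minor is therefore nonzero. ∎

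There are finitely many sets $\mathcal H$. Both $H(GW\mid O)$ and $\Delta_C(\mathcal H,G)$ depend on $G$ only through its row space, for which there are also finitely many possibilities. Multiply the minors from Lemma 6 over all these cases. The product is a nonzero polynomial, so it is nonzero at some point of a sufficiently large extension field $\mathbb K$. With this choice of the $B_\sigma$, (13) proves part 2 of Theorem 2.

For Theorem 1, round $C$ up to a nearby rational vector, which preserves (4) and (5). Lemma 3 and Theorem 2 give $H(W_{\mathcal S_m}\mid O)=|\mathcal S_m|L$ exactly, for every $m$ and every $P$. Letting $P\to\infty$ completes the proof. ∎

*Proof of Corollary 1:* Under full security, (5) says that every partition of $\mathcal T^c$ into $r+1$ parts has weight at least $r$ between its parts. By the theorem of Tutte and Nash-Williams [22], [23], this is equivalent to containing a fractional spanning tree.

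Given these conditions, orient the trees for $\mathcal T=\emptyset$ toward user $K$, and orient the remaining capacity arbitrarily. Then (4) holds. The key rate follows from (6). ∎

In this construction, each user's limiting key rate is the capacity that it sends outside the oriented trees.

## VI. Proof of Theorems 3 and 4

### A. A Decomposition of the Transcript

Take a correct and secure protocol on the fully connected network. Append transmissions in which user $K$ sends $W_\Sigma$ to everyone. This changes neither security nor the key rates.

Let $Y_1,Y_2,\dots$ be the transmissions in time order. Let $V_{\mathcal A}$ consist of those sent or received by a user in $\mathcal A$, and let $V_{\mathcal A}^{<i}$ be the part preceding $Y_i$. By Lemma 2, $V_{\{k\}}$ determines $W_k$ for every $k$. Define

$$\phi_i(\mathcal A)=H(Y_i\mid V_{\mathcal A}^{<i}),\qquad\beta_i=\phi_i([K]).$$

The chain rule gives

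$$H(V_{\mathcal A})=\sum_{i:\,Y_i\text{ in }V_{\mathcal A}}\phi_i(\mathcal A),\qquad\sum_i\beta_i=H(V_{[K]})\le(K+R_{Z_\Sigma})L.\tag{14}$$

**Lemma 7.** The function $\phi_i$ is nonincreasing under inclusion. It equals $\beta_i$ on every set containing the sender of $Y_i$.

*Proof:* Conditioning does not increase entropy, which gives the first claim. If $k$ is the sender, then $Y_i$ is a function of $(\Omega_k,V_{\{k\}}^{<i})$. The whole past is a function of $(\Omega_{[K]\setminus\{k\}},V_{\{k\}}^{<i})$. Lemma 1 therefore gives $\phi_i(\{k\})=\beta_i$, and monotonicity gives the second claim. ∎

### B. Converse Proof of (8)

Let $\beta(\mathcal A\to\mathcal B)$ be the sum of $\beta_i$ over transmissions from $\mathcal A$ to $\mathcal B$. Put

$$o_k=\beta(\{k\}\to[K]),\qquad n_k=\beta([K]\to\{k\}).$$

Since the transcript determines $W_k$,

$$L\le H(V_{[K]}\mid\Omega_{[K]\setminus\{k\}})\le o_k.\tag{15}$$

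The second inequality holds because only the transmissions of user $k$ contribute to the chain-rule expansion.

Fix $\mathcal T\in\mathbb T$ and write $\mathcal N=\mathcal T^c$. Let $\Phi$ be the sum of $\phi_i(\mathcal T)$ over transmissions from $\mathcal N$ to $\mathcal T$. By (14) and Lemma 7, $H(V_{\mathcal T})=\sum_{k\in\mathcal T}o_k+\Phi$. Full security gives

$$\sum_{k\in\mathcal N}o_k-\Phi=H(V_{[K]}\mid V_{\mathcal T})\ge H(W_{\mathcal N}\mid V_{\mathcal T})\ge(|\mathcal N|-1)L.\tag{16}$$

Since $\Phi\ge\beta(\mathcal N\to\mathcal T)$, this implies

$$\beta(\mathcal N\to\mathcal N)\ge(|\mathcal N|-1)L.\tag{17}$$

Now take $k\in\mathcal T$. The coalition $\mathcal T\setminus\{k\}$ also belongs to $\mathbb T$, so

$$L\le H\big(V_{\{k\}}\mid V_{\mathcal T\setminus\{k\}}\big)\le\sum_{i:\,Y_i\text{ between }k\text{ and }\mathcal N}\phi_i(\mathcal T).$$

For the second inequality, expand in time order. The conditioning in each term includes $V_{\mathcal T}^{<i}$. Summing over $k\in\mathcal T$ and using Lemma 7 gives

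$$\beta(\mathcal T\to\mathcal N)+\Phi\ge|\mathcal T|L.\tag{18}$$

Add (16), (17) and (18). The term $\Phi$ cancels, leaving

$$\sum_{k\in\mathcal N}(o_k+n_k-L)\ge(K-2)L.$$

By (15), the numbers $b_k=(o_k+n_k-L)/((K-2)L)$ are nonnegative. They are therefore feasible in (7). By (14),

$$1+b^*\le\sum_kb_k\le\frac{K+2R_{Z_\Sigma}}{K-2}.$$

This is the lower bound in (8). ∎

### C. Converse Proof of Theorem 4

**Part 1.** We use chain-rule variables as in [4], [5], now indexed by pairs of users. Fix $\mathcal A$ of size $a>h$, and order the pairs inside it. Let $\gamma_{jk}$ be the entropy of the two-way transcript between $j$ and $k$, given $W_\Sigma$, $V_{\mathcal A^c}$ and the transcripts of the earlier pairs.

For every $\mathcal N\subseteq\mathcal A$ of size $h$, further conditioning and full security give

$$\sum_{\{j,k\}\subseteq\mathcal N}\gamma_{jk}\ge H(V_{[K]}\mid W_\Sigma,V_{\mathcal N^c})\ge(h-1)L.$$

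Averaging over $\mathcal N$ shows that the sum of all the $\gamma_{jk}$ is at least $a(a-1)L/h$.

On the other hand, Lemma 2 shows that $(W_\Sigma,V_{\mathcal A^c})$ determines the input sum of $\mathcal A$. Hence

$$\sum_{\{j,k\}\subseteq\mathcal A}\gamma_{jk}\le H(\Omega_{\mathcal A}\mid W_\Sigma,V_{\mathcal A^c})\le(a-1)L+\sum_{k\in\mathcal A}H(Z_k).$$

Comparing the two bounds proves (9).

**Part 2, communication.** The singleton cases of (4) give $C(\mathcal E)\ge K-1$. Condition (5) with $s$ singletons requires total rate at least $s$ on $s(2h-s-1)/2$ pairs of users. Averaging over all choices gives $C(\mathcal E)\ge K(K-1)/(2h-s-1)$.

**Part 2, keys.** If $2t+s<K$, then $\rho=0$ and there is nothing to prove. Suppose that $2t+s\ge K$, so that $\mu=2h-s-1$.

Let $F(a)$ be the average of $H(V_{\mathcal A})$ over sets of size $a$. Since $V_{\mathcal S}$ determines $W_{\mathcal S}$, security gives

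$$F(t+s)-F(t)\ge sL.\tag{19}$$

For $1\le a\le K-1$, let $\bar\phi_i(a)$ be the average of $\phi_i(\mathcal A)$ over the sets of size $a$ that contain the receiver of $Y_i$ but not its sender. By Lemma 7, it is nonincreasing in $a$ and at least $\beta_i$. By (14),

$$F(a)=\sum_i\Big[\frac aK\,\beta_i+\frac{a(K-a)}{K(K-1)}\,\bar\phi_i(a)\Big].$$

Use $\bar\phi_i(t)\ge\bar\phi_i(t+s)\ge\beta_i$ and $K-2t-s\le0$ to obtain

$$\begin{aligned}F(t+s)-F(t)&\le\sum_i\Big[\frac sK\,\beta_i+\frac{s(K-2t-s)}{K(K-1)}\,\bar\phi_i(t+s)\Big]\\&\le\frac{s\mu}{K(K-1)}\sum_i\beta_i.\end{aligned}$$

With (14) and (19), this gives $R_{Z_\Sigma}\ge K(K-1)/\mu-K=\rho-1$. If $2t+s>K$, then $\mu\le K-2$, so the bound is positive. ∎

### D. Achievable Schemes for Theorem 4

A partition of $n$ users into $r+1$ nonempty parts separates at least $r(2n-r-1)/2$ pairs. The minimum occurs when $r$ parts are singletons.

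**Part 2.** Put rate $2/\mu$ on every link. The count above verifies (5). The $K$ spanning stars, each with weight $1/K$, use rate $2/K\le2/\mu$ on every link. Orienting them toward user $K$ gives (4). Theorem 2 then achieves total communication rate $K(K-1)/\mu$ and key rate $\rho$ in the limit.

**Part 1.** Put rate $2/h$ on every link. The same count verifies (5) for every $n\ge h$ and $r\le n-1$.

Order the users arbitrarily. Route the data along the spanning stars centered at the first $h$ users, each with weight $1/h$ and oriented toward the decoder. Direct all remaining capacity from later users to earlier users.

The first $h$ users then have limiting key rate zero. The user in position $a>h$ has limiting key rate $2(a-1)/h-1$. These rates are the increments of

$$g(a)=\frac{(a-1)\max\{a-h,0\}}{h}.$$

The increments of $g$ are nonnegative and nondecreasing. So (9) defines a contrapolymatroid whose corner points are exactly these rate vectors, over all orderings. Every point of the region dominates a convex combination of the corners, and time sharing completes the proof. ∎

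### E. Achievability and Remaining Claims of Theorem 3

Let $b$ be optimal in (7), and set $c_{jk}=b_j+b_k$. This is the sum of the spanning stars, with weight $b_j$ on the star centered at $j$. After deleting $\mathcal T$, the stars with surviving centers have total weight at least one. Corollary 1 gives key rate

$$(K-1)\sum_kb_k-(K-1)=(K-1)b^*.$$

If $b^*>0$, then every user belongs to some coalition. Otherwise we could put $b_k=1$ on a user who belongs to none. So $\mathbb T$ contains all singletons, and Theorem 4 with $t=1$ gives $R^*_{Z_\Sigma}\ge1$. Averaging this with the lower bound in (8) gives $R^*_{Z_\Sigma}\ge(K-2)b^*/4$. This last bound is trivial when $b^*=0$.

For the threshold family, symmetry gives $b^*=t/(K-t)$. By Theorem 4, the upper bound in (8) is attained.

Finally, let $K=2n$. Divide the users into two halves, and let $\mathbb T$ consist of all subsets of either half. Then $b^*=1$. Put unit rate on a spanning path in each half and on a perfect matching between the halves. Deleting any coalition leaves this graph connected. Corollary 1 gives key rate $(3n-2)-(2n-1)=(K-2)/2$. ∎

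## VII. Discussion

When every node holds an independent uniform input and one user decodes, the communication cost of dealer-free secure aggregation is determined on every network. Each security constraint contributes its own partition inequalities, and the capacity region is their intersection with the region for insecure summation. The optimal protocol needs to know the channel rates but not the coalitions.

The assumption that every node holds an input matters. With nodes that have no input, the model includes secure unicast with keys generated inside the network. That problem is as hard as general multiple-unicast network coding [24].

Three questions remain open here. The first is the exact key rate for general collusion families and networks. The second is the additive gap of one in part 2 of Theorem 4, which includes the boundary case $2t+s=K$. The third is the capacity region when delivery of the sum to every user is also charged.
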